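\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{ON-OFF Privacy with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ON-OFF privacy, a user fetches at each time the newest message of one of $N$ sources. The queries must be exactly independent of the future requests together with the past requests made with privacy ON. The known optimal schemes look one request ahead, and they keep the last private request on the user's device for as long as privacy stays OFF. We ask how much of it the device may forget.

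Let the requests be a Markov chain with a positive transition matrix, and let the device have $m$ private memory states and see $\omega\ge1$ requests ahead. If the matrix is invertible, we show that a device without memory must always download all $N$ messages, and that in general the long-run download is at least $(N/m)^{1/\omega}$ messages per request. For invertible chains sufficiently close to i.i.d., this is tight within a factor $16$ for all $2\le m\le N$ and all $\omega$, and for $\omega=1$ the optimum tends to $\lceil N/m\rceil$ as the correlation vanishes. For every positive chain, two bits of memory and a long enough window bring the long-run download within three messages of the optimum with unlimited memory.
\end{abstract}

\section{Introduction}

A user who wants to hide a request perfectly from a single server has to download everything the server holds \cite{Chor}. ON-OFF privacy, introduced by Naim, Ye and El Rouayheb \cite{Naim}, lets the user pay this price only at chosen times. Since successive requests are correlated, the queries sent while privacy is OFF still need care.

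The same authors then required privacy for past \emph{and} future requests, for a user whose requests are Markov and who knows the next $\omega$ of them \cite{ITW}. They found the optimal rate for $N=2$ sources, and later gave bounds and a linear program for every $N$ \cite{TIFS}. In both papers a query is computed from three values: the current request, the next request, and the last request made with privacy ON. In particular, a window longer than one brings no gain.

The third value is an awkward one to need. A user who closes a private browsing session expects the device to erase it. These schemes instead store the sensitive request and consult it at every step, however long ago it was made. It is therefore natural to ask: \emph{how much must the device remember in order to keep the secret?}

We give the device $m$ private memory states, and let it read the window and all public information for free. The schemes of \cite{ITW,TIFS} have $m=N$. One might expect memory to stop mattering once the chain has mixed. We show that it does not: for an invertible transition matrix, the long-run download is $N$ if $m=1$, and at least $(N/m)^{1/\omega}$ in general. For weakly correlated requests we match this bound, within a constant factor for all $\omega$ and, after rounding up, asymptotically exactly for $\omega=1$. For every positive chain, we show that two bits and a long window are nearly as good in the long run as unlimited memory. The window size, which is irrelevant in \cite{ITW}, thus becomes the exponent of the tradeoff. The reason is that the requests in the window can serve as storage, although the device cannot choose them.

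We know of no earlier memory lower bound for this problem. The closest work is on redaction of correlated data. The perfectly private mechanisms of \cite{Geno,SST} have no memory constraint. The local mechanisms of \cite{Massny1,Massny2} are memoryless, but they protect one sample of a binary chain and allow positive leakage. Space lower bounds are known for differentially private algorithms \cite{Epasto}. Client storage is also studied in private information retrieval with preprocessing \cite{CK,ISW}, where it holds hints about the database. Here the messages are new at every step, and the memory holds information about the user.

We borrow several tools. The converse is a rank argument of the kind used for stochastic automata \cite{CarlylePaz}, and its case $m=1$ is close to the rank condition for perfect privacy in \cite{Calmon}. Our first scheme is an intertwining of Markov kernels \cite{RogersPitman}. The other two combine the rejection step of \cite{ITW,Geno} with regeneration by thinning \cite{Nummelin}.

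\section{Problem Formulation}
\label{sec:model}

We take the model of \cite{ITW} and add a memory constraint. A server holds sources indexed by $\cN=\{1,\dots,N\}$, where $N\ge2$. At each time $t\ge0$, every source produces a fresh uniform message of $L$ bits, and the user wants the one from source $X_t$. The requests $X_t$ form a Markov chain with a known transition matrix $M$. \emph{Throughout, all entries of $M$ are positive and $X_0$ has full support.} The privacy mode $F_t\in\{\text{ON},\text{OFF}\}$ becomes public at time $t$. It is independent of everything else, so we treat it as a fixed sequence, with $F_0=\text{ON}$. We write $[t]=\{0,\dots,t\}$.

An answer from which $k$ messages can be decoded has at least $kL$ bits. Hence, as in \cite{Naim,ITW}, a query $q$ names a list $\cL(q)\subseteq\cN$, and the server returns those messages uncoded. We write $|q|=|\cL(q)|$, so the rate at time $t$ is $1/\E|Q_t|$. We also let a query carry extra data from a finite alphabet, because a device with little memory might want to leave itself notes. The symbol $\bot$ denotes a distinguished query whose list is $\cN$.

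The device holds a private state $\Sigma_t\in\{0,\dots,m-1\}$, with $\Sigma_0=0$, and has a window of size $\omega\ge1$. At time $t$ it computes
\begin{equation}
\label{eq:encoder}
(Q_t,\Sigma_{t+1})=\phi_t\bigl(\Sigma_t,\,X_t,\dots,X_{t+\omega},\,Q_{[t-1]},\,S_t\bigr),
\end{equation}
where $S_t$ is fresh local randomness and $\phi_t$ may depend on $M$ and $F_{[t]}$. Thus everything public is free, while old requests and old randomness are available only through $\Sigma_t$ and the transcript. The case $m=1$ is a device without private memory. A scheme must meet two conditions for all $t$ and all sequences of modes.
\begin{enumerate}
\item Decodability: $X_t\in\cL(Q_t)$ with probability one.
\item Privacy: with $\cB_t=\{i\le t:F_i=\text{ON}\}\cup\{i:i>t\}$,
\begin{equation}
\label{eq:privacy}
I\bigl(X_{\cB_t};Q_{[t]}\bigr)=0 .
\end{equation}
\end{enumerate}

\begin{definition}
The long-run download $D(m,\omega)$ is the infimum over such schemes of
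$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E|Q_t|$,
evaluated when $F_t=\text{OFF}$ for all $t\ge1$.
\end{definition}

\section{Main results}

We first fix some notation. Let the row vector $\mu$ be the stationary law of $M$, with smallest entry $\mu_{\min}$. Let $\one$ be the all-ones column, $e_x$ the unit columns, and $\Pi=\one\mu$. Let $\rho<1$ be the spectral radius of $M-\Pi$, and put
\[
\kappa=\min_{x,y}\frac{M(x,y)}{\mu(y)}\in(0,1].
\]

A \emph{splitting} of $M$ is a finite family of nonnegative matrices $K_q$, indexed by queries, with numbers $P(q)>0$, such that
\begin{equation}
\label{eq:splitting}
\sum_qK_q=M,\qquad \mu K_q=P(q)\mu,\qquad K_q(x,\cdot)=0\ \text{ for }x\notin\cL(q).
\end{equation}
To \emph{draw} from it at time $t$ is to choose $q$ with probability $K_q(X_t,X_{t+1})/M(X_t,X_{t+1})$. For stationary requests, the result has law $P$ and is independent of $X_{t+1}$. Let $D^*$ be the minimum of $\sum_qP(q)|q|$ over all splittings. This is the linear program of \cite{TIFS} with the past request left out. It is the long-run download with unlimited memory: $D(m,\omega)\ge D^*$ always, with equality for $m\ge N$ (Proposition~\ref{prop:star}).

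\begin{theorem}
\label{thm:converse}
(a) If $M$ is invertible, then for every scheme, every sequence of modes and every $t\ge1$, with probability one,
\begin{equation}
\label{eq:main}
|Q_t|+(m-1)\prod_{i=0}^{\omega-1}|Q_{t+i}|\ \ge\ N .
\end{equation}
Hence $D(1,\omega)=N$, $D(m,1)\ge\lceil N/m\rceil$ and $D(m,\omega)\ge(N/m)^{1/\omega}$.

(b) For Lebesgue-almost every $M$, we have $D(m,\omega)\ge1+1/m$ for all $m<N$ and all $\omega$.
\end{theorem}

The next two theorems show that part (a) is tight for weakly correlated requests.

\begin{theorem}
\label{thm:one}
Fix $m\le N$, a positive probability vector $\nu$ on $\cN$, and $\epsilon\in(0,1)$. For every $M$ sufficiently close to $\one\nu$, there is a scheme with $m$ states and $\omega=1$ such that $\E|Q_t|\le\lceil N/m\rceil+\epsilon$ whenever $F_t=\text{OFF}$. Hence $D(m,1)\to\lceil N/m\rceil$ as $M\to\one\nu$ through invertible matrices.
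\end{theorem}

\begin{theorem}
\label{thm:weak}
Suppose that $\kappa>1-\mu_{\min}/2$. For all $2\le m\le N$ and $\omega\ge1$,
\[
D(m,\omega)\le4\left\lceil\Bigl(\frac{N}{m-1}\Bigr)^{1/\omega}\right\rceil\le16\Bigl(\frac Nm\Bigr)^{1/\omega}.
\]
\end{theorem}

The last theorem allows correlation of any strength.

\begin{theorem}
\label{thm:general}
Let $m\ge4$ and $h=\lfloor m/2\rfloor-1$. Let $T$ be a positive multiple of $h$ with $2NT\rho^T<\kappa\mu_{\min}$, and let $d$ be an integer with $2\le d<N$. If $\omega\ge T\lceil\log_dN\rceil+h+1$, then
\[
D(m,\omega)\le D^*+\frac2h+\frac dT .
\]
\end{theorem}

The schemes are given in Sections~\ref{sec:one} and~\ref{sec:long}, and the converse in Section~\ref{sec:converse}.

\begin{example}
Let the user repeat the last request with probability $\lambda$ and otherwise pick a uniform source, where $0<\lambda<1/(2N)$. Then $M=\lambda I+(1-\lambda)\Pi$ is invertible and $\kappa=1-\lambda$. The splitting $K_{\{x\}}=\kappa e_x\mu$, $K_\bot=\lambda I$ shows that $D^*<3/2$. Without memory, the download is $N$ for every window. With one bit,
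\[
D(2,1)\ge N/2,\qquad \sqrt{N/2}\le D(2,2)\le4\lceil\sqrt N\rceil,\qquad D(2,\omega)\le8\ \text{ for }\omega\ge\log_2N .
\]
\end{example}

\begin{remark}
For $N\ge3$, take $m=4$, $d=2$ and $T\ge2$ in Theorem~\ref{thm:general}. Then $D(4,\omega)\le D^*+3$ for all large $\omega$. (For $N=2$ we have $D(4,\omega)=D^*$.) If the entries of $M$ are at least $N^{-O(1)}$ and $\rho$ is bounded away from one, then $T=O(\log N)$ and $\omega=O(\log^2N)$ suffice. For general $m\ge4$, letting $T\to\infty$ gives $\lim_{\omega}D(m,\omega)\le D^*+10/m$. The order $1/m$ cannot be improved for $m<N$, by Theorem~\ref{thm:converse}(b) applied to chains with $D^*\le1+1/(2m)$.
\end{remark}

\begin{remark}
Memory is needed because past and future are protected together. To hide only the future of a stationary chain, it is enough to draw from a splitting at each step. To hide only $X_0$, the device can download everything until it raises a public flag, which it does at time $t$ with probability $\kappa\mu(X_{t+1})/M(X_t,X_{t+1})$, and ask openly afterwards. Both devices have $m=1$.
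\end{remark}

\section{Proof of Theorem~\ref{thm:one}: Achievability with Window One}
\label{sec:one}

All our schemes send $\bot$ at an ON time, discard their state, and restart their clock. By the following lemma, it suffices to describe them on one OFF period, with the ON time relabeled $0$.

\begin{lemma}
\label{lem:glue}
Suppose that within an OFF period, for every $t$, the law of $(Q_1,\dots,Q_t)$ given all requests depends only on $X_0,\dots,X_{t+1}$, and that for some distributions $P_s$,
\begin{equation}
\label{eq:target}
\Pr(Q_1=q_1,\dots,Q_t=q_t,\,X_{t+1}=y\mid X_0=u)=M^{t+1}(u,y)\prod_{s=1}^tP_s(q_s).
\end{equation}
Then \eqref{eq:privacy} holds for every sequence of modes.
\end{lemma}

\begin{proof}
Each maximal run of OFF times in $[t]$ lies between two times of $\cB_t$. Given $X_{\cB_t}$, the requests in different runs are independent Markov bridges, and the runs use independent randomness. So their blocks of queries are conditionally independent. The law of each block depends at most on the endpoints of its bridge, and by \eqref{eq:target} it does not depend on them.
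\end{proof}

\subsection{Scheme}

The case $m=1$ is trivial, so let $m\ge2$ and $k=\lceil N/m\rceil<N$. The idea is to spread the dependence on $X_0$ over the pairs $(X_t,\Sigma_t)$, so that the $km$ pairs belonging to any one list carry all of it.

Cover $\cN$ by lists $q$ of size $k$ such that each has an element $x_q$ lying in no other list. For instance, take consecutive blocks and fill up the last with elements of the first. In this section, sums over $q$ run over these lists and exclude $\bot$. Choose columns $c_q\in\R^N$, positive on $q$ and zero elsewhere, with $\sum_qc_q=\one$. Put
\[
p_q=\nu c_q,\qquad f_q=c_q-p_q\one,\qquad H=\{f\in\R^N:\nu f=0\}.
\]
Then $\sum_qp_q=1$ and $f_q\in H$.

We claim that there are vectors $\ell_{x,\sigma}\in H$, for $x\in\cN$ and $1\le\sigma<m$, such that for every list $q$,
\begin{equation}
\label{eq:span}
\ell_{x_q,1}=f_q\qquad\text{and}\qquad \operatorname{span}\{e_x,\ell_{x,\sigma}:x\in q,\ 1\le\sigma<m\}=\R^N .
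\end{equation}
Fix the vectors $\ell_{x_q,1}$ as required and regard the others as free. Consider one list $q$. The quotient $\R^N/\operatorname{span}\{e_x:x\in q\}$ has dimension $N-k\le k(m-1)$, and $H$ maps onto it because $\nu$ is positive. The only fixed vector belonging to $q$ is $f_q$. It is nonzero in the quotient, since its entries outside $q$ equal $-p_q$. So the free vectors can be chosen to satisfy \eqref{eq:span} for this $q$. The choices that fail for $q$ therefore lie in the zero set of a nonzero polynomial, and a generic choice works for all lists at once.

Set $\ell_{x,0}=-\sum_{\sigma\ge1}\ell_{x,\sigma}$. For a number $\Lambda>0$, let $B$ be the $N\times Nm$ matrix whose column $(x,\sigma)$ is $e_x/m+\Lambda\ell_{x,\sigma}$. Let $J$ be the $Nm\times N$ matrix whose entry $((x,\sigma),y)$ is $1$ if $x=y$ and $0$ otherwise. Then
\[
BJ=I,\qquad \beta:=\nu B\ \text{ has entries }\ \beta(x,\sigma)=\nu(x)/m>0 .
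\]
By \eqref{eq:span}, $B$ has a right inverse $B_q^+$ whose rows $(x,\sigma)$ vanish for $x\notin q$. Define
\[
a_q=Jc_q-\frac1\Lambda\Bigl(e_{(x_q,1)}-\frac1mJe_{x_q}\Bigr),\qquad\text{so that}\qquad Ba_q=c_q-f_q=p_q\one .
\]
The entries $(x,\sigma)$ of $a_q$ vanish for $x\notin q$. Let $\eta=\epsilon/N$. Fix $\Lambda$ so large that all other entries of each $a_q$ are positive, and every entry of $(1-\eta)\sum_qa_q$ is less than one. Nothing so far depends on $M$. Now define
\begin{equation}
\label{eq:Gamma}
\Gamma_q=(1-\eta)\bigl[a_q\beta+p_qB_q^+(M-\one\nu)B\bigr],\qquad \Gamma_\bot=JMB-\sum_q\Gamma_q .
\end{equation}
The rows of $\Gamma_q$ with $x\notin q$ vanish for every $M$. At $M=\one\nu$ its other rows are strictly positive, and so are
\[
\Gamma_\bot=\Bigl(\one-(1-\eta)\sum_qa_q\Bigr)\beta\qquad\text{and}\qquad MB=\one\beta .
\]
By continuity, these entries stay positive for all $M$ near $\one\nu$. For such $M$, the device acts as follows.
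\begin{itemize}
\item At time $0$, seeing $(X_0,X_1)=(u,x)$, it sets $\Sigma_1=\sigma$ with probability $(MB)(u,(x,\sigma))/M(u,x)$.
\item At time $t\ge1$, in state $\sigma$ and seeing $(X_t,X_{t+1})=(x,y)$, it sends $q$ (a list or $\bot$) and moves to $\sigma'$ with probability $\Gamma_q((x,\sigma),(y,\sigma'))/M(x,y)$.
\end{itemize}
These probabilities sum to one because $MBJ=M$ and $JMBJ=JM$. The vanishing rows give decodability.

\subsection{Privacy and Rate}

Put $P(q)=(1-\eta)p_q$ and $P(\bot)=\eta$. From \eqref{eq:Gamma},
\[
B\Gamma_q=P(q)\bigl[\one\nu B+(M-\one\nu)B\bigr]=P(q)MB,\qquad B\Gamma_\bot=P(\bot)MB .
\]
The left side of \eqref{eq:target} is the $(u,y)$ entry of
\[
MB\,\Gamma_{q_1}\cdots\Gamma_{q_t}J=\Bigl(\prod_{s=1}^tP(q_s)\Bigr)M^{t+1}BJ=\Bigl(\prod_{s=1}^tP(q_s)\Bigr)M^{t+1}.
\]
So the scheme is private by Lemma~\ref{lem:glue}, and $\E|Q_t|\le k+\eta N=k+\epsilon$. The limit in Theorem~\ref{thm:one} follows from this and Theorem~\ref{thm:converse}(a).

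\section{Proof of Theorems~\ref{thm:weak} and~\ref{thm:general}: Achievability with Longer Windows}
\label{sec:long}

Drawing from a splitting at time $t$ is private up to an exponentially small error. To cancel this error, the device needs to know $X_0$ only on an exponentially rare event. We use the event that the requests themselves happen to spell $X_0$ over and over. On it, the device can read the secret from its window, and only has to remember that the spelling is still correct. We first describe the queries without regard to memory, and then give two ways to compute them.

\subsection{The Veto Scheme}

Put
\[
r_t(u,x)=\frac{M^t(u,x)}{\mu(x)},\qquad \delta_t=2\max_{u,x}|r_t(u,x)-1|,\qquad
\Delta_t(u,x,y)=r_t(u,x)-(1-\delta_t)\,r_{t+1}(u,y).
\]
The sequence $\delta_t$ is nonincreasing because $r_{t+1}=Mr_t$, and $\limsup\delta_t^{1/t}\le\rho$ because $M^t-\Pi=(M-\Pi)^t$. Since $r_t$ and $r_{t+1}$ lie within $\delta_t/2$ of one,
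\begin{equation}
\label{eq:Delta}
0\le\Delta_t\le2\delta_t\qquad\text{whenever }\delta_t\le1 .
\end{equation}

For $\theta>0$, call a set $Z\subseteq\cN$ \emph{$\theta$-passable} for a splitting if
\begin{equation}
\label{eq:pass}
\sum_{x\in Z}\mu(x)K_q(x,y)\ge\theta P(q)\mu(y)\qquad\text{for all }q,y .
\end{equation}
The set $\cN$ is always $1$-passable. The scheme is built from three ingredients.
\begin{enumerate}
\item[(i)] For each $s\ge1$, a splitting $(K_{s,q})$ with law $P_s$, where $\inf_sP_s(\bot)>0$.
\item[(ii)] For each $u\in\cN$ and $t>\omega$, a \emph{route}, which is a sequence of sets $Z_s(u,t)$, $1\le s<t$. The set $Z_s(u,t)$ must be $\theta_{s,t}$-passable for the $s$-th splitting, and $\Theta_t=\prod_{s<t}\theta_{s,t}$ must satisfy $\liminf\Theta_t^{1/t}>\rho$.
\item[(iii)] Functions $\tilde\Delta_t$ and a constant $C$ such that, for all large $t$, we have $0\le\tilde\Delta_t\le C\delta_t$ and
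\begin{equation}
\label{eq:equiv}
\sum_x\mu(x)\bigl[\tilde\Delta_t(u,x,y)-\Delta_t(u,x,y)\bigr]K_{t,q}(x,y)=0\qquad\text{for all }u,\ y\text{ and }q\ne\bot .
\end{equation}
\end{enumerate}

Fix $\xi>1$ with $\xi\rho<\liminf\Theta_t^{1/t}$. Choose $t_0\ge\omega$ so large that, for all $t>t_0$, (iii) holds and
\begin{equation}
\label{eq:t0}
\delta_t\le\min\{1,(\xi-1)P_t(\bot)\},\qquad C\delta_t\le\frac{\kappa\Theta_t}{t^2\xi^{t-1}} .
\end{equation}
For $s\le t_0$, replace the $s$-th splitting by the trivial one, $K_{s,\bot}=M$. Summing \eqref{eq:pass} over $q$ shows that the routes remain passable. Let $P'_s=P_s$ for $s\le t_0$. For $s>t_0$, let $P'_s$ be $(1-\delta_s)P_s$ plus a mass $\delta_s$ at $\bot$. By \eqref{eq:t0}, $P'_s\le\xi P_s$.

Let $u=X_0$. The queries are generated as follows, with fresh randomness for each choice.
\begin{enumerate}
\item Pick a time $\tau>t_0$ with $\Pr(\tau=t)=t_0/(t(t-1))$.
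\item At each time $s\ge1$, draw a proposal $\hat Q_s$ from the $s$-th splitting.
\item Test $0$ succeeds with probability $\kappa/r_1(u,X_1)$. For $1\le s<\tau$, test $s$ succeeds if $X_s\in Z_s(u,\tau)$ and a coin succeeds, whose bias is
\begin{equation}
\label{eq:coin}
\frac{\theta_{s,\tau}\,P'_s(q)\,\mu(y)}{\xi\sum_{x\in Z_s(u,\tau)}\mu(x)K_{s,q}(x,y)},\qquad q=\hat Q_s,\ y=X_{s+1}.
\end{equation}
\item A \emph{final coin} succeeds with probability $\tilde\Delta_\tau(u,X_\tau,X_{\tau+1})/\gamma_\tau$, where $\gamma_t=\kappa\Pr(\tau=t)\,\Theta_t/\xi^{t-1}$.
\item If all tests and the final coin succeed, there is a \emph{veto}, and $Q_\tau=\bot$. Apart from this, $Q_s=\hat Q_s$.
\end{enumerate}
The bias \eqref{eq:coin} is at most one by \eqref{eq:pass} and $P'_s\le\xi P_s$. The final bias is at most one by \eqref{eq:t0} and $\Pr(\tau=t)\ge t^{-2}$. Decodability is clear.

\subsection{Privacy and Rate}

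\begin{lemma}
\label{lem:veto}
The veto scheme satisfies the hypotheses of Lemma~\ref{lem:glue} with the distributions $P'_s$. In particular, it is private, and $\E|Q_t|\le\sum_qP_t(q)|q|+N\delta_t$ for $t>t_0$.
\end{lemma}

\begin{proof}
The queries up to time $t$ involve no request after $X_{t+1}$. We prove \eqref{eq:target} by induction on $t$. It is trivial for $t\le t_0$, so let $t>t_0$. Condition throughout on $X_0=u$, fix $q_1,\dots,q_{t-1}$, and write $p=\prod_{s<t}P'_s(q_s)$. Define
\[
E_x=\{Q_s=q_s\text{ for }1\le s<t,\ X_t=x\},\qquad E'_x=E_x\cap\{\tau=t,\text{ tests }0,\dots,t-1\text{ succeed}\}.
\]
By the induction hypothesis, $\Pr(E_x)=p\,\mu(x)r_t(u,x)$.

On $\{\tau=t\}$, all queries before time $t$ equal their proposals. Test $0$ succeeds with $X_1=x$ with probability $\kappa\mu(x)$. By \eqref{eq:coin}, requiring $\hat Q_s=q_s$ and success in test $s$ turns the measure $\mu$ on $X_s$ into the measure $\theta_{s,t}P'_s(q_s)\mu/\xi$ on $X_{s+1}$. Therefore
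\[
\Pr(E'_x)=p\,\gamma_t\,\mu(x).
\]
Neither event involves a request after $X_t$. So, given either one, $(\hat Q_t,X_{t+1})=(q,y)$ has probability $K_{t,q}(x,y)$. For $q_t=q\ne\bot$, the left side of \eqref{eq:target} is thus
\begin{align}
p\sum_x\mu(x)\bigl[r_t(u,x)-\tilde\Delta_t(u,x,y)\bigr]K_{t,q}(x,y)
&\overset{(a)}{=}p\,(1-\delta_t)\,r_{t+1}(u,y)\sum_x\mu(x)K_{t,q}(x,y)\nonumber\\
&\overset{(b)}{=}p\,P'_t(q)\,M^{t+1}(u,y),\label{eq:step}
\end{align}
where (a) uses \eqref{eq:equiv} and the definition of $\Delta_t$, and (b) uses \eqref{eq:splitting}. The sum of the left side of \eqref{eq:target} over all $q_t$ is $p\,M^{t+1}(u,y)$, so the case $q_t=\bot$ follows by subtraction.
\end{proof}

It remains to choose the ingredients and to produce these queries by an encoder of the form \eqref{eq:encoder}. Proposals need no memory. Both devices below have an \emph{idle} state. They enter it as soon as a check or a coin fails, since no veto is then possible, and also after a veto. They stay idle until the next ON time. They sample $\tau$ lazily: at time $s$, if $\tau$ is still undecided, they set $\tau=s+\omega-1$ with probability $\Pr(\tau=s+\omega-1\mid\tau\ge s+\omega-1)$. At that moment $X_\tau$ and $X_{\tau+1}$ are the last two entries of the window.

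\subsection{Proof of Theorem~\ref{thm:weak}}

Let $d=\lceil(N/(m-1))^{1/\omega}\rceil$. We have $d\le2(2N/m)^{1/\omega}$, which gives the second inequality of the theorem. If $N\le4d$, the device can download everything. Otherwise, partition $\cN$ into groups $G$ with $2d\le|G|\le4d-1$. In each group, assign to every digit in $\{0,\dots,d-1\}$ one \emph{plain} source and one \emph{marked} source, all distinct. Any remaining sources have no digit. Fix an injective encoding
\[
u\mapsto(u^*,u_0,\dots,u_{\omega-1})\in\{1,\dots,m-1\}\times\{0,\dots,d-1\}^\omega .
\]
Call $u_{s\bmod\omega}$ the \emph{right digit} at time $s$.

\emph{Ingredients.} At all times use the splitting
\[
K_G=\Bigl(1-\frac1N\Bigr)\one_G\,\mu,\qquad K_\bot=M-\Bigl(1-\frac1N\Bigr)\Pi,
\]
where $\one_G$ is the indicator column of $G$ and $\cL(G)=G$. Here $P(\bot)=1/N$. Since $\kappa>1-1/(2N)$, we have $K_\bot\ge\frac12P(\bot)\Pi$. Also $\sum_qP(q)|q|\le(4d-1)+1=4d$.

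Let $Z_s(u,t)$ be the set of plain sources with the right digit at time $s$. It meets every group, so it is $\theta$-passable with $\theta=\mu_{\min}/2$. The nonnegative matrix $M-\kappa\Pi$ has row sums $1-\kappa$, and $(M-\Pi)^t=(M-\kappa\Pi)^t(I-\Pi)$. Hence $\rho\le1-\kappa<\theta$, and (ii) holds.

If $x$ is the marked source of a group $G$ with the right digit at time $t$, put
\[
\tilde\Delta_t(u,x,y)=\frac1{\mu(x)}\sum_{x'\in G}\mu(x')\Delta_t(u,x',y).
\]
For all other $x$, put $\tilde\Delta_t(u,x,y)=0$. The rows of $K_G$ indexed by $G$ are equal, so \eqref{eq:equiv} holds. By \eqref{eq:Delta} we may take $C=2/\mu_{\min}$.

\emph{Memory.} The idle state is $0$. Otherwise the state is $u^*$. The device keeps the following invariant. If it is not idle at the start of time $s\ge1$, then tests $0,\dots,s-1$ have succeeded, and one of two cases holds.
\begin{enumerate}
\item[(A)] $\tau\ge s+\omega-1$ is undecided, $X_1,\dots,X_{s+\omega-2}$ follow the route, and $X_{s+\omega-1}$, plain or marked, has the right digit.
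\item[(B)] $s\le\tau\le s+\omega-2$, the requests $X_1,\dots,X_{\tau-1}$ follow the route, and the final coin has succeeded. In particular, $X_\tau$ is marked.
\end{enumerate}
At time $0$ the device sees $u,X_1,\dots,X_\omega$. It performs test $0$ and checks (A) for $s=1$.

At time $s\ge1$, a device that is not idle inspects $X_s,\dots,X_{s+\omega-2}$. In case (A) they are all plain. In case (B) the first marked one is $X_\tau$. So it knows which case holds, and in case (B) it knows $\tau$.

In case (A), the state and the digits of $X_s,\dots,X_{s+\omega-1}$ determine $u$. The device decides whether $\tau=s+\omega-1$. If so, it tosses the final coin. If not, it checks that $X_{s+\omega-1}$ is plain and that $X_{s+\omega}$ has the right digit. Both conditions are necessary for a veto.

In either case, if nothing has failed and $\tau=s$, the device vetoes. If $\tau>s$, it tosses the coin \eqref{eq:coin}. This needs no knowledge of $u$, because $Z_s(u,\tau)$ consists of the plain sources with the same digit as $X_s$. On success the invariant holds at time $s+1$.

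The device therefore realizes the veto scheme with $m$ states. Since $\delta_t\to0$, Lemma~\ref{lem:veto} gives $D(m,\omega)\le4d$.

\subsection{Proof of Theorem~\ref{thm:general}}

For a slowly mixing chain, spelling a digit at every step is too unlikely, so we spell one digit every $T$ steps. Let $n=\lceil\log_dN\rceil$, and encode $u$ injectively by $n$ digits $u_0,\dots,u_{n-1}$ in base $d$. We may assume $\omega=nT+h+1$. Fix distinct sources $z_*,z_0,\dots,z_{d-1}$. Call the multiples of $h$ \emph{checkpoints}, and the multiples of $T$ \emph{digit times}.

\emph{Ingredients.} Let $(K_q^*)$, with law $P^*$, attain $D^*$, using queries other than $\bot$. Let $A_s=\{z_*,z_0,\dots,z_{d-1}\}$ at digit times, $A_s=\{z_*,z_0\}$ at other checkpoints, and $A_s=\emptyset$ otherwise. At time $s$ we add $A_s$ to every list. With $\epsilon=1/(2NT)$, put
\[
K_{s,q}=(1-2\epsilon)K_q^*+\epsilon\kappa P^*(q)\one_{A_s}\mu,\qquad K_{s,\bot}=2\epsilon M-\epsilon\kappa\one_{A_s}\mu .
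\]
Since $M\ge\kappa\Pi$, we have $K_{s,\bot}\ge\epsilon\kappa\Pi$. So this is a splitting, with $P_s(q)\le P^*(q)$ and $\epsilon\le P_s(\bot)\le2\epsilon$. Every singleton in $A_s$ is $\theta$-passable with $\theta=\epsilon\kappa\mu_{\min}$. The time average of $\sum_qP_s(q)|q|$ is at most
\begin{equation}
\label{eq:cost}
D^*+\frac2h+\frac{d-1}T+2\epsilon N=D^*+\frac2h+\frac dT .
\end{equation}

Let $t^-$ be the last checkpoint before $t$, so that $t-h\le t^-<t$. Define the route by
\[
Z_s(u,t)=\begin{cases}
\{z_*\}, & s=t^-,\\
\{z_{u_i}\}\text{ with }i=(s/T)\bmod n, & s<t^-\text{ is a digit time},\\
\{z_0\}, & t-\omega<s<t^-\text{ is any other checkpoint},\\
\cN, & \text{otherwise}.
\end{cases}
\]
Take $\theta_{s,t}=\theta$ for singletons and $\theta_{s,t}=1$ otherwise. There are at most $t/T+\omega$ singletons, and $\theta>\rho^T$ by hypothesis, so (ii) holds. For (iii), take $\tilde\Delta_t=\Delta_t$.

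\emph{Memory.} We use $2h+2\le m$ states: idle, \emph{carry}, and \emph{pending}$(i)$ and \emph{armed}$(i)$ for the residues $i$ modulo $h$. A state other than idle at the start of time $s$ means that tests $0,\dots,s-1$ have succeeded, and in addition the following.
\begin{itemize}
\item Carry: $\tau\ge s+\omega-1$ is undecided, and the requests at all digit times from $1$ to $s+nT-1$ show the correct digits of $u$. These times precede $\tau^-$, because $\tau^-\ge\tau-h\ge s+nT$.
\item Pending$(i)$ or armed$(i)$: $\tau\le s+\omega-2$, $\tau\equiv i\pmod h$, the requests $X_1,\dots,X_{\tau-1}$ follow the route, and the final coin has succeeded. The state is pending if $s\le\tau^-$ and armed if $\tau^-<s\le\tau$.
\end{itemize}
At time $0$ the device performs test $0$, checks the digit times up to $nT$, and on success enters carry.

In state carry, $X_s,\dots,X_{s+nT-1}$ cover $n$ consecutive digit times, so the device reads $u$. It then decides whether $\tau=s+\omega-1$. If not, then $s\le\tau-\omega$, so $Z_s(u,\tau)$ is $\{X_s\}$ at a digit time and $\cN$ otherwise. The device tosses the coin \eqref{eq:coin}, checks $X_{s+nT}$ if $s+nT$ is a digit time, and stays in carry. If $\tau=s+\omega-1$, it knows $u$ and $\tau$ and sees $X_s,\dots,X_{\tau+1}$. It checks the rest of the route, tosses the coin \eqref{eq:coin} and the final coin, and enters pending$(\tau\bmod h)$.

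In state pending$(i)$, the set $Z_s(u,\tau)$ is $\{X_s\}$ at a checkpoint and $\cN$ otherwise, so the device can toss \eqref{eq:coin}. The first checkpoint at which it sees $X_s=z_*$ is $\tau^-$, and it then moves to armed$(i)$. In that state, the first time congruent to $i$ is $\tau$. Until then it tosses \eqref{eq:coin} with $Z_s(u,\tau)=\cN$, and at $\tau$ it vetoes.

This realizes the veto scheme, and Lemma~\ref{lem:veto} with \eqref{eq:cost} proves the theorem.

\subsection{Unlimited Memory}

For completeness, we justify the use of $D^*$ as the benchmark. This is a limiting form of the characterization in \cite{TIFS}.

\begin{proposition}
\label{prop:star}
Every scheme, with or without a memory bound, has $\liminf_t\E|Q_t|\ge D^*$. If $m\ge N$, then $D(m,\omega)=D^*$.
\end{proposition}

\begin{proof}
The list $\cL(Q_t)$ contains $X_t$ and is independent of $X_{t+1}$, and the law of $X_t$ tends to $\mu$. So if $w$ is a limit point of the laws of $(\cL(Q_t),X_t,X_{t+1})$, the nonzero matrices $K_q(x,y)=w(q,x,y)/\mu(x)$ form a splitting. This gives the first claim.

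With $N$ states, the device stores $u=X_0$ and sends $\bot$ while $\delta_t>1$. Afterwards it draws from an optimal splitting, and replaces the result by $\bot$ with probability $\Delta_t(u,X_t,X_{t+1})/r_t(u,X_t)$. The computation \eqref{eq:step}, with $\tilde\Delta_t=\Delta_t$, gives \eqref{eq:target} and $\E|Q_t|\le D^*+N\delta_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}: Converse}
\label{sec:converse}

Given the queries, $X_0$ and a future request must keep their prior joint law, which is a matrix of rank $N$. This dependence has to pass through the memory and the window, and short lists leave too few values for it to pass through.

Fix $t\ge1$ and a transcript $q_{[t-1]}$ of positive probability. For a state $\sigma$ and $\bx=(x_0,\dots,x_{\omega-1})\in\cN^\omega$, define a column $v_{\sigma,\bx}\in\R^N$ by
\[
v_{\sigma,\bx}(u)=\Pr\bigl(Q_{[t-1]}=q_{[t-1]},\ \Sigma_t=\sigma,\ (X_t,\dots,X_{t+\omega-1})=\bx\mid X_0=u\bigr).
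\]
Let $E$ be an event determined by the queries and requests from time $t$ on. Then
\begin{equation}
\label{eq:factor}
\Pr\bigl(Q_{[t-1]}=q_{[t-1]},\,E\mid X_0=u\bigr)=\sum_{\sigma,\bx}v_{\sigma,\bx}(u)\,g_{\sigma,\bx}(E),
\end{equation}
where $g_{\sigma,\bx}(E)$ does not depend on $u$. Indeed, the event defining $v_{\sigma,\bx}$ is determined by $X_{[t+\omega-1]}$ and $S_{[t-1]}$. On that event, by \eqref{eq:encoder}, $E$ is determined by $(q_{[t-1]},\sigma,\bx)$, the requests from time $t+\omega$ on, and the randomness from time $t$ on. The conditional law of the last two depends only on $x_{\omega-1}$. The term $(\sigma,\bx)$ in \eqref{eq:factor} is the part of the probability on which the state and the $\omega$ requests take these values.

\subsection{Proof of Part (a)}

Extend the transcript to any $q_{[t+\omega-1]}$ of positive probability, and let $\mathcal X=\cL(q_t)\times\dots\times\cL(q_{t+\omega-1})$. Let $E$ be the event that these further queries are sent and $X_{t+\omega}=y$. By privacy at time $t+\omega-1$, the left side of \eqref{eq:factor} equals $\Pr(q_{[t+\omega-1]})M^{t+\omega}(u,y)$. By decodability, the terms with $\bx\notin\mathcal X$ vanish. So every column of the invertible matrix $M^{t+\omega}$ lies in
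\[
V=\operatorname{span}\{v_{\sigma,\bx}:0\le\sigma<m,\ \bx\in\mathcal X\},
\]
and $\dim V=N$. On the other hand, privacy at time $t-1$ gives
\[
\sum_\sigma v_{\sigma,\bx}=\Pr(q_{[t-1]})\Bigl(\prod_{i=1}^{\omega-1}M(x_{i-1},x_i)\Bigr)M^te_{x_0}.
\]
Hence $V$ is spanned by the $|q_t|$ vectors $M^te_x$ with $x\in\cL(q_t)$, together with the $(m-1)|\mathcal X|$ vectors $v_{\sigma,\bx}$ with $\sigma\ge1$ and $\bx\in\mathcal X$. This proves \eqref{eq:main}.

The bounds for $m=1$ and for $\omega=1$ are immediate. In general, \eqref{eq:main} implies $\prod_{i<\omega}|Q_{t+i}|\ge N/m$. By the inequality of arithmetic and geometric means, any $\omega$ consecutive lists have average size at least $(N/m)^{1/\omega}$.

\subsection{Proof of Part (b)}

We first show that for almost every $M$, all $m<N$ and all $x_0,\dots,x_m\in\cN$,
\begin{equation}
\label{eq:generic}
e_{x_0},\ Me_{x_1},\ \dots,\ M^me_{x_m}\quad\text{are linearly independent.}
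\end{equation}
Each of these finitely many conditions says that a Gram determinant is nonzero. The determinant is a polynomial on the affine space of real matrices with unit row sums, so it suffices to find one matrix in that space satisfying \eqref{eq:generic}.

Let $U$ have rows $\one^{\mathsf T}/N$ and $(e_i-\one/N)^{\mathsf T}$ for $1\le i<N$, numbered $0,\dots,N-1$. It is invertible and has no zero entry, and $U\one=(1,0,\dots,0)^{\mathsf T}$. So the matrix $U^{-1}\operatorname{diag}(1,z,\dots,z^{N-1})\,U$ has unit row sums. For this matrix, multiply the vectors in \eqref{eq:generic} by $U$ and keep rows $0,\dots,m$. The result has entries $z^{ij}U(i,x_j)$, $0\le i,j\le m$. In its determinant, the highest power of $z$ comes only from the identity permutation, by the rearrangement inequality. The determinant is therefore nonzero for large $z$.

Now let $M$ be invertible and satisfy \eqref{eq:generic}. Suppose that a transcript $q_{[t+m-1]}$ of positive probability has $\cL(q_{t+i})=\{x_i\}$ for $0\le i<m$. Choose $x_m,\dots,x_{m+\omega-1}$ arbitrarily. For $0\le j\le m$, put
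\[
b_j(u)=\Pr\bigl(Q_{[t+j-1]}=q_{[t+j-1]},\ X_{t+i}=x_i\text{ for }j\le i<m+\omega\mid X_0=u\bigr).
\]
By privacy at time $t+j-1$ and positivity of $M$, the vector $b_j$ is a positive multiple of $M^{t+j}e_{x_j}$. So $b_0,\dots,b_m$ are linearly independent.

By decodability, the event defining $b_j$ also forces $X_{t+i}=x_i$ for $i<j$. Hence only the single value $\bx=(x_0,\dots,x_{\omega-1})$ contributes to \eqref{eq:factor}, and all the $b_j$ lie in the span of the $m$ vectors $v_{\sigma,\bx}$. This is a contradiction. So among any $m$ consecutive queries, at least one has a list of size two or more, and $D(m,\omega)\ge1+1/m$.

\section{Conclusion and discussion}

For an invertible chain, a device that protects past and future requests together can forget the past completely only by downloading everything. With little memory, the download is governed by the window. It has order $(N/m)^{1/\omega}$ for weakly correlated invertible chains and $2\le m\le N$. For every positive chain, two bits and a long window come within a constant of the long-run optimum.

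The lower bounds rely on privacy being perfect, as it is in \cite{ITW,TIFS}. A memoryless device that sends $\bot$ for $t_0$ steps and then draws from a splitting leaks an amount that is exponentially small in $t_0$. The upper bounds of Theorems~\ref{thm:weak} and~\ref{thm:general} concern long OFF periods, since those schemes begin each period with $t_0$ full downloads. We have not determined the exact constant for $\omega\ge2$, the value of $D(m,1)$ for strongly correlated chains with $1<m<N$, or whether one bit can replace two in Theorem~\ref{thm:general}.

\begin{thebibliography}{99}

\bibitem{Chor}
B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{Naim}
C. Naim, F. Ye, and S. El Rouayheb, ``ON-OFF privacy with correlated requests,'' in \emph{Proc. IEEE ISIT}, 2019, pp. 817--821.

\bibitem{ITW}
F. Ye, C. Naim, and S. El Rouayheb, ``Preserving ON-OFF privacy for past and future requests,'' in \emph{Proc. IEEE ITW}, 2019. arXiv:1907.07918.

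\bibitem{TIFS}
F. Ye, C. Naim, and S. El Rouayheb, ``ON-OFF privacy against correlation over time,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 16, pp. 2104--2117, 2021.

\bibitem{Geno}
F. Ye, H. Cho, and S. El Rouayheb, ``Mechanisms for hiding sensitive genotypes with information-theoretic privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 6, pp. 4090--4105, 2022.

\bibitem{SST}
F. Ye, Z. Liu, P. Parag, and S. El Rouayheb, ``Perfect privacy and strong stationary times for Markovian sources,'' arXiv:2601.16857, 2026.

\bibitem{Massny1}
L. Ma{\ss}ny, R. Bitar, F. Ye, and S. El Rouayheb, ``Between close enough to reveal and far enough to protect: A new privacy region for correlated data,'' in \emph{Proc. IEEE ITW}, 2025. arXiv:2501.14313.

\bibitem{Massny2}
L. Massny, R. Bitar, F. Ye, and S. El Rouayheb, ``The right to be forgotten under correlation: Privacy-utility tradeoffs,'' arXiv:2610.17088, 2026.

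\bibitem{Epasto}
A. Epasto, X. Lyu, and P. Manurangsi, ``Keeping a secret requires a good memory: Space lower-bounds for private algorithms,'' arXiv:2602.12209, 2026.

\bibitem{CK}
H. Corrigan-Gibbs and D. Kogan, ``Private information retrieval with sublinear online time,'' in \emph{Proc. EUROCRYPT}, 2020.

\bibitem{ISW}
Y. Ishai, E. Shi, and D. Wichs, ``PIR with client-side preprocessing: Information-theoretic constructions and lower bounds,'' in \emph{Proc. CRYPTO}, 2024.

\bibitem{CarlylePaz}
J. W. Carlyle and A. Paz, ``Realizations by stochastic finite automata,'' \emph{J. Comput. Syst. Sci.}, vol. 5, pp. 26--40, 1971.

\bibitem{Calmon}
F. P. Calmon, A. Makhdoumi, and M. M\'edard, ``Fundamental limits of perfect privacy,'' in \emph{Proc. IEEE ISIT}, 2015, pp. 1796--1800.

\bibitem{RogersPitman}
L. C. G. Rogers and J. W. Pitman, ``Markov functions,'' \emph{Ann. Probab.}, vol. 9, pp. 573--582, 1981.

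\bibitem{Nummelin}
E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 43, pp. 309--318, 1978.

\end{thebibliography}

\end{document}
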